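# Correcting Environment-Specific Selection Bias Using Multiple Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

When entry into a dataset depends on the outcome, as in a case–control study, odds ratios survive but absolute risks and average causal effects are lost. We prove that their distribution across environments can be recovered from many such datasets when the causal mechanisms vary independently. No unselected data, known prevalence or invariant mechanism is needed. Each environment may use its own unknown selection rule, even one chosen with knowledge of its mechanisms. The results are nonparametric and apply to any causal DAG. For categorical variables with sufficiently varied mechanisms, we give necessary and sufficient criteria for identifying a causal effect. We also show that hidden confounding remains detectable when selection depends on both treatment and outcome. Finally, we give a least-squares estimator of the mean absolute risk that uses case–control data alone and attains the parametric rate in the number of studies when the studies are large.

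## 1 Introduction

Observational studies face two main sources of bias: hidden confounding and selection. Karlsson and Krijthe (2023) showed that the first becomes testable when data come from many environments whose causal mechanisms vary independently. They also observed that their test gives false positives when a selection mechanism changes across environments, and they left selection for future work.

Changing selection is the normal situation in the applications that motivate such tests. Hospitals have different admission rules, and every case–control study sets its own ratio of cases to controls. Collecting more datasets therefore seems useless, since each one brings a new population and a new unknown bias.

We show that this impression is wrong. Consider many case–control studies of one disease and one exposure with at least four levels. The exposure distribution, the baseline risk and the odds ratios all differ between studies, and no prevalence is known. If exposure distributions vary independently of disease mechanisms, then a checkable form of heterogeneity in the odds ratios identifies the whole distribution of absolute risks.

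**Contributions** We prove that the laws of causal mechanisms are identified under arbitrary environment-specific selection on a known set of variables (Sec. 4, Theorem 1). Weaker conditions suffice when selection is itself an independent mechanism (Theorem 2). We derive complete criteria for causal effects in both regimes (Theorem 3), and we restore the detection of hidden confounding (Corollary 1). We then show that no weaker condition on the odds ratios can replace ours (Sec. 4.1), and we construct an estimator (Sec. 4.2, Theorem 4).

## 2 Problem setting

Let $\mathcal G$ be a known DAG on a finite set $V$, and write $F(v)=\{v\}\cup\mathrm{Pa}(v)$. Node $v$ takes values in a compact metric space $\mathcal X_v$ with at least two points. Densities and integrals refer to a fixed probability measure of full support, which is uniform if $\mathcal X_v$ is finite. A node may be a vector of variables with hidden confounding among them.

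A *kernel* for $v$ is a positive continuous conditional density of $x_v$ given $x_{\mathrm{Pa}(v)}$. Spaces of continuous functions carry the supremum norm.

**Assumption 1 (Independent causal mechanisms).** In each environment $E$, mutually independent kernels $\Theta_v$, $v\in V$, are drawn from unknown laws. The population density is $P_E=\prod_v\Theta_v$.

**Assumption 2 (Selection).** For a known set $S\subseteq V$, a unit is recorded with probability $\Theta_C(x_S)$, where $\Theta_C$ is a random continuous function. Recorded units have density
$$Q_E(x)\propto\Theta_C(x_S)\prod_{v\in V}\Theta_v(x_v\mid x_{\mathrm{Pa}(v)}).$$

We speak of *arbitrary selection* if $\Theta_C$ may depend on the mechanisms in any way. We speak of *independent selection* if it is independent of $(\Theta_v)_{v\in V}$.

**Assumption 3 (Positivity).** For some unknown $\epsilon>0$, the functions $\Theta_C$ and $\Theta_v$ almost surely take values in $[\epsilon,1/\epsilon]$.

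**Hierarchical model of the environments** Environments are drawn i.i.d., and within each we see an i.i.d. sample from $Q_E$. Nothing is known about unrecorded units, including their number. By uniqueness in de Finetti's theorem, the laws of samples of all sizes determine the law of $Q_E$.

A quantity is *identified* at a model if it has the same value in every model with the same $\mathcal G$, $S$, type of selection and law of $Q_E$. The competing models need only satisfy Assumptions 1–3.

For $v\in S$, let $Z(v)=\mathrm{Pa}(v)\setminus S$. We call $v$ *anchored* if $Z(v)\neq\emptyset$ and *covered* otherwise. Nodes outside $S$ are neither.

For an anchored node we write $\Theta_v(y\mid z,w)$, where $y$, $z$ and $w$ are the values of $v$, $Z(v)$ and $\mathrm{Pa}(v)\cap S$. Fix reference values $y_0,z_0$. Each $w$ gives a *slice* $c(y\mid z)=\Theta_v(y\mid z,w)$ with odds ratio
$$O(z,y)=\frac{c(y\mid z)\,c(y_0\mid z_0)}{c(y\mid z_0)\,c(y_0\mid z)}.$$
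For a function $s$ of $y$, put $(Os)(z)=\int O(z,y)s(y)\,dy$.

**Definition 1 (Completeness).** An anchored node is *complete* if, for each $w$, almost surely the only continuous $h$ with $\int h(y)c(y\mid z)\,dy=0$ for all $z$ is $h=0$.

**Definition 2 (Heterogeneity).** Fix $w$. A continuous function $\varphi(z)$ is *imitable* if there is $L<\infty$ such that, almost surely,
$$\varphi=Os'/Os$$
for some continuous $s,s'$ with values in $[1/L,L]$. The functions $s,s'$ may depend on $O$. An anchored node is *heterogeneous* if, for each $w$, only constants are imitable.

Changing the weight of the outcome from $s$ to $s'$ multiplies the distribution of $z$ by $Os'/Os$. Heterogeneity says that no fixed nontrivial reweighting of $z$ can be produced in this way in all environments. Both definitions depend only on the law of the odds ratios.

## 3 Related work

Our setting builds on the principle of independent causal mechanisms (Peters et al., 2017) in its exchangeable form (Guo et al., 2023, 2024). Karlsson and Krijthe (2023, 2025) use this principle to falsify unconfoundedness. Nanavati et al. (2026) use sparse independent shifts to distinguish confounding from selection. These methods diagnose a bias, whereas we recover the unselected distribution.

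In a single population, outcome-dependent sampling preserves odds ratios but not risks (Cornfield, 1951; Prentice and Pyke, 1979). In particular, the graphical criterion of Bareinboim et al. (2014) rules out recovering the conditional law of a parent of the selection node; see Chen and Mooij (2026) for recent graphical results. The usual remedies are known prevalences (Manski and Lerman, 1977), restricted distribution classes (Zhang et al., 2016; Qiu et al., 2026), or knowledge about an unselected margin (D'Haultfœuille, 2010; Evans and Didelez, 2015). From the last approach we borrow the use of a variable excluded from selection, together with completeness. We do not observe the population distribution of that variable.

The closest work is that of Tang et al. (2021). They identify logistic intercepts by combining case–control studies that differ in their parameters but share exactly the same covariate distribution. The idea that differences between studies reveal absolute risks is theirs. We allow a new covariate distribution in every study, assume no link function, and treat general graphs and selection sets.

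Andrews and Kasy (2019) use independence across studies to identify a common publication rule. Our proofs draw on two classical devices: factorizing transforms of independent components (Kotlarski, 1967), and moves that preserve the margins of a table (Diaconis and Sturmfels, 1998).

## 4 Correcting selection bias in multi-environment data

Assumptions 1–3 hold throughout. Complete proofs are in the Appendix.

**Theorem 1.** *Consider arbitrary selection, and suppose that every anchored node is heterogeneous. Then the law of $\Theta_v$ is identified for every $v\notin S$ and for every complete anchored $v$.*

*Proof sketch.* We take moments of ratios of $Q_E$ in which selection cancels. By independence, these moments factorize over the nodes. Since a kernel integrates to one,
$$\frac{c(y_0\mid z_0)}{c(y_0\mid z)}=\int O(z,y)\,c(y\mid z_0)\,dy. \tag{1}$$
The right side is linear in $c(\cdot\mid z_0)$, so its form survives averaging over environments with the same odds ratio. A discrepancy between two models then yields an imitable function, which must be constant. ∎

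The proof uses only the conditional densities $Q_E(\cdot\mid x_S)$. It therefore also covers designs that fix the numbers of cases and controls. The next result gives simple conditions for heterogeneity.

**Proposition 1.** *An anchored node is heterogeneous if, for each $w$, one of the following holds.*

*(a) The constant function $1$ lies in the support of $O$.*

*(b) The state spaces are finite, $|\mathcal X_{Z(v)}|\ge2|\mathcal X_v|$, and the law of the slice has a Lebesgue density.*

*(c) The node is binary, and for some four values of $z$ the odds ratios are almost surely distinct and have a nonconstant cross-ratio.*

**Two-variable case** Let $Z\to Y$ with $S=\{Y\}$, and suppose that
$$\operatorname{logit}P_E(Y=1\mid z)=\alpha_E+\beta_Ez,\qquad z\in\{0,1,2,3\},\quad\beta_E\ne0.$$
The odds ratios have cross-ratio $1+1/(1+2\cosh\beta_E)$, and the node $Y$ is complete. Any variation in $|\beta_E|$ thus identifies the law of the absolute risks. The analyst need not know that the model is logistic.

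When selection is one more independent mechanism, we can dispense with either heterogeneity or completeness.

**Theorem 2.** *Consider independent selection. Suppose that each anchored node satisfies one of the following.*

*(a) It is complete. Moreover, for each $w$, constants are the only positive continuous $h$ for which the ratios $\int h(y)c(y\mid z)\,dy\big/\int h(y)c(y\mid z_0)\,dy$ are nonrandom for all $z$.*

*(b) For each $w$ there is a $z$ such that the support of $O(z,\cdot)$ contains all continuous functions that equal $1$ at $y_0$ and are sufficiently close to $1$.*

*Then the law of $\Theta_v$ is identified for every node that is not covered.*

*Proof sketch.* The selection mechanism now contributes its own factor to the moments. Normalizing the kernel at two values of $z$ constrains this factor. Conditioning on the odds ratios, or concentrating the law by exponential tilting, shows that the factor cannot conceal a change in the law of $\Theta_v$. ∎

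Condition (a) covers a logistic model with a fixed nonzero slope and an intercept taking at least three values (Appendix C). Under (b), one binary anchor suffices even for a continuous outcome.

**Causal effects** Suppose that the state spaces are finite. Call a model *regular* if the law of each $\Theta_v$ has a Lebesgue density and its support contains a neighborhood of the uniform kernel. For distinct nodes $T,Y$, let $\mathrm{An}$ consist of $Y$ and its ancestors in the graph with $T$ deleted. We set $|\mathcal X_\emptyset|=1$.

**Theorem 3.** *The law of $P_E(Y\mid do(T=t))$ is identified at every regular model if and only if every $v\in\mathrm{An}\cap S$ satisfies*

- *$|\mathcal X_{Z(v)}|\ge|\mathcal X_v|$, under arbitrary selection;*
- *$Z(v)\neq\emptyset$, under independent selection.*

*If the criterion fails, there are two regular models with the same law of $Q_E$ and different mean interventional distributions.*

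**Detecting hidden confounding** We return to the setting of Karlsson and Krijthe (2023), with covariates $X$, treatment $T$, outcome $Y$ and a hidden variable $U$. Their Theorem 1 assumes nondegenerate independent mechanisms, the Markov and faithfulness properties for the hierarchical graph, that $X$ causes both $T$ and $Y$, and that $Y$ is not an ancestor of $T$. It states that $U$ confounds $T$ and $Y$ if and only if
$$T_j\not\perp\!\!\!\perp Y_i\mid T_i,X_i,X_j \tag{2}$$
for distinct units $i,j$ of the same environment, sampled without selection.

**Corollary 1.** *Let $X,U,T,Y$ satisfy Assumptions 1 and 3, let $X$ be a root, and let selection depend on $(T,Y)$. Suppose that the kernel $P_E(T,Y\mid X)$ is heterogeneous and complete, or that selection is independent and this kernel satisfies a condition of Theorem 2. Then the law of $P_E(X,T,Y)$ is identified, and so is the truth of (2).*

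*Proof.* The kernel is a function of $(\Theta_U,\Theta_T,\Theta_Y)$, so it is independent of $\Theta_X$. Apply Theorem 1 or 2 to the two-node graph $X\to(T,Y)$. The law of a pair of units is $\mathbb E[P_E\otimes P_E]$. ∎

Under their hypotheses, selected data therefore decide whether hidden confounding is present. If it is absent, adjustment for $X$ gives the law of the causal effect. For binary $T$ and $Y$, three binary covariates suffice under arbitrary selection whenever the law of $P_E(T,Y\mid X)$ has a density.

### 4.1 Influence of the assumptions

**Violation of Assumption 1: dependent mechanisms** Without independence, any data can be explained by $P_E=Q_E$ and no selection. Some restriction linking the environments is thus indispensable. Independence can fail, for example, through a hidden common cause of a node and its anchor.

**Violation of heterogeneity** Definition 2 is the weakest possible requirement on the odds ratios, in the following sense.

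**Proposition 2.** *Consider $Z\to Y$ with finite state spaces and arbitrary selection on $Y$. Suppose that a law of odds ratios is not heterogeneous. Then there are two models with this law of odds ratios, the same law of $Q_E$, and different laws of $\Theta_Y$.*

For a binary outcome and three exposure levels, heterogeneity can fail even for laws with a density (Appendix C). The four levels required by Proposition 1(b) in this case cannot be reduced.

### 4.2 Estimating absolute risks

Consider $Z\to Y$ with finite state spaces and $S=\{Y\}$. The node $Z$ may contain both treatment and covariates. In this subsection we use probabilities in place of densities.

A study reveals $q(z\mid y)=P_E(z\mid y)$. From $q$ we can compute the matrix $O$ and the vector $D(z)=q(z_0\mid y_0)/q(z\mid y_0)$. Let $p=\Theta_Y(\cdot\mid z_0)$ be the absolute risks at the reference level, which may be any level. By (1),
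$$D(z)=\frac{\Theta_Z(z_0)}{\Theta_Z(z)}\,(Op)(z).$$
Put $b(z)=1/\mathbb E[\Theta_Z(z_0)/\Theta_Z(z)]$. Independence gives
$$\mathbb E[\operatorname{diag}(D)\,b\mid O]=O\,\mathbb E[p\mid O]. \tag{3}$$
All the unknown exposure distributions enter through the single vector $b$.

**Example 1.** Let $Y$ be binary, with odds ratios $2^z$ in some studies and $3^z$ in the others. Let $\pi_2,\pi_3$ be the mean baseline risks in the two groups. By (3), the ratio of the group means of $D(z)$ is
$$\frac{1+(2^z-1)\pi_2}{1+(3^z-1)\pi_3}.$$
If this ratio is $1$ at $z=1$ and $5/6$ at $z=2$, then $\pi_2=1/2$ and $\pi_3=1/4$. The ratio at $z=3$ must then be $3/5$, which provides a test of the assumptions.

Let $O^+$ be the pseudoinverse, and let $\psi(O)$ list the monomials of degree at most $d$ in the entries of $O$.

> **Algorithm 1.** Input: $K$ studies, each with $N$ draws from $q(\cdot\mid y)$ for every $y$; a degree $d$; a threshold $\delta>0$.
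>
> 1. In each study, use the empirical frequencies to compute $G=\psi(O)\otimes[(I-OO^+)\operatorname{diag}(D)]$ and $J=O^+\operatorname{diag}(D)$. Set both to zero if a frequency or the smallest singular value of $O$ is below $\delta$.
> 2. Average over studies to obtain $\bar G$ and $\bar J$.
> 3. Let $\hat b$ minimize $\|\bar Gb'\|_2$ subject to $b'(z_0)=1$. Return $\hat p=\bar J\hat b$.

**Theorem 4.** *Suppose that $Y$ is heterogeneous. Suppose also that, almost surely, $O$ has full column rank, and its singular values and all entries of $q$ are at least $2\delta$. For every sufficiently large fixed $d$, as $K,N\to\infty$,*
$$\hat p-\mathbb E[p]=O_P(K^{-1/2}+N^{-1}).$$
*If $K/N^2\to0$, then $\sqrt K(\hat p-\mathbb E[p])$ converges to a centered normal law.*

The required degree depends on the law. It is large enough once the population mean of $G$ has rank $|\mathcal X_Z|-1$.

## 5 Discussion

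Independent variation of mechanisms can remove selection bias even when every dataset is biased in its own way. Heterogeneity between studies, usually treated as a nuisance, replaces the external information that a single study would need.

The results have limits. They identify distributions across environments, rather than the mechanism of one named environment. They require a known graph, a known set $S$ of observed variables, and bounded densities. Our estimator covers two categorical nodes, and we have not evaluated it empirically.

**Societal impact** Absolute risks inform medical and policy decisions. Estimates obtained in this way should be accompanied by checks of the overidentifying restrictions in (3).

## References

- I. Andrews and M. Kasy (2019). Identification of and correction for publication bias. *American Economic Review*.
- E. Bareinboim, J. Tian and J. Pearl (2014). Recovering from selection bias in causal and statistical inference. *AAAI*.
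- L. Chen and J. M. Mooij (2026). Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301.
- J. Cornfield (1951). A method of estimating comparative rates from clinical data. *Journal of the National Cancer Institute*.
- X. D'Haultfœuille (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*.
- P. Diaconis and B. Sturmfels (1998). Algebraic algorithms for sampling from conditional distributions. *Annals of Statistics*.
- R. J. Evans and V. Didelez (2015). Recovering from selection bias using marginal structure in discrete models. *UAI Workshop on Advances in Causal Inference*.
- S. Guo et al. (2023). Causal de Finetti. *NeurIPS*.
- S. Guo et al. (2024). Do Finetti: On causal effects for exchangeable data. arXiv:2405.18836.
- R. Karlsson and J. Krijthe (2023). Detecting hidden confounding in observational data using multiple environments. *NeurIPS*. arXiv:2205.13935.
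- R. Karlsson and J. Krijthe (2025). Falsification of unconfoundedness by testing independence of causal mechanisms. arXiv:2502.06231.
- I. Kotlarski (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*.
- C. Manski and S. Lerman (1977). The estimation of choice probabilities from choice based samples. *Econometrica*.
- P. Nanavati, J. Vreeken and D. Kaltenpoth (2026). Identifying structural biases from causal mechanism shifts. arXiv:2606.18834.
- J. Peters, D. Janzing and B. Schölkopf (2017). *Elements of Causal Inference*. MIT Press.
- R. Prentice and R. Pyke (1979). Logistic disease incidence models and case-control studies. *Biometrika*.
- Y. Qiu et al. (2026). Towards a holistic understanding of selection bias for causal effect identification. arXiv:2605.13430.
- W. Tang, Y. Lin, L. Dai and K. Chen (2021). Combining case-control studies for identifiability and efficiency improvement in logistic regression. arXiv:2106.00939.
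- K. Zhang et al. (2016). On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. *UAI*.

# Appendix

Appendix A lists open questions. Appendix B proves the four theorems. Appendix C proves the two propositions and verifies the examples.

## A Future Work

Three questions remain open. The first is whether $\mathcal G$ and $S$ can be learned together with the mechanisms. The second is to extend Theorem 3 to hidden variables that affect selection or connect different nodes. The third is to determine what can be learned with a bounded number of units per environment.

## B Proofs

### B.1 Notation and two lemmas

For a positive continuous function $\theta$ and a finite signed measure $\xi$, put
$$\theta^\xi=\exp\int\log\theta\,d\xi.$$
A *table* is a finite integer combination of point masses. We write $\xi_A$ for the margin of $\xi$ on the coordinates $A$. The margin on no coordinates is the total mass.

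Consider two models with the same law of $Q_E$. Let $\mathbb E$ refer to the one satisfying the hypotheses and $\mathbb E'$ to its competitor. Define
$$R_v(\eta)=\mathbb E'[\Theta_v^\eta]\big/\mathbb E[\Theta_v^\eta],$$
and define $R_C$ likewise. By Assumption 3 and dominated convergence, these ratios are finite, positive, and continuous in the location of any point mass added to or subtracted from $\eta$.

Fix a topological order and a point $x^*$. For a measure $\eta$ on some of the coordinates, let $\bar\eta$ be its extension with the other coordinates fixed at $x^*$. For a measure $\alpha$ on the parents of $v$, put
$$f_v(\alpha)=\prod_{u<v}R_u(\bar\alpha_{F(u)})^{-1}.$$
Then $f_v(0)=1$. Since $v\notin F(u)$ for $u<v$, every measure $\eta$ on $F(v)$ satisfies
$$\prod_{u<v}R_u(\bar\eta_{F(u)})^{-1}=f_v(\eta_{\mathrm{Pa}(v)}).$$

**Lemma 1.** *Let a finite signed Borel measure be concentrated on a bounded set of continuous functions $\rho$ on a compact metric space. If it integrates every monomial $\prod_{i=1}^n\rho(a_i)$, $n\ge0$, to zero, then it is zero.*

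*Proof.* Its finite-dimensional marginals have compact support, so they vanish by Weierstrass' theorem. Point evaluations generate the Borel $\sigma$-field. ∎

For a kernel $\theta$ of an anchored node, let $r(\theta)$ be the function $\theta(y\mid z,w)/\theta(y\mid z_0,w)$.

**Lemma 2.** *Let $v$ be complete, and let $\mu$ be the law of $\Theta_v$. Then $\Theta_v$ is measurable with respect to $r(\Theta_v)$ up to null sets. Any law $\mu'$ with the same image under $r$ equals $\mu$.*

*Proof.* For $\mu$-almost every $\theta$, the property in Definition 1 holds on a countable dense set of $w$. Take such a $\theta$ and any kernel $\theta'$ with $r(\theta')=r(\theta)$. Then $\theta'=s(y,w)\theta$ for a continuous $s$, and $\int(s-1)\theta\,dy=0$ for all $z,w$. Completeness and continuity give $s=1$.

By inner regularity, any Borel set $\mathcal A$ contains a $\sigma$-compact set $\mathcal A_0$ of such kernels with $\mu(\mathcal A_0)=\mu(\mathcal A)$. The set $r(\mathcal A_0)$ is $\sigma$-compact, and its preimage is $\mathcal A_0$. This proves the first claim. It also gives $\mu'(\mathcal A)\ge\mu'(\mathcal A_0)=\mu(\mathcal A)$ for every $\mathcal A$, so $\mu'=\mu$. ∎

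### B.2 Proof of Theorem 1

If a table $\xi$ has $\xi_S=0$, both $\Theta_C$ and the normalizing constant cancel in $Q_E^\xi$. Independence gives
$$\prod_uR_u(\xi_{F(u)})=1. \tag{4}$$
Let $\Xi_v$ be the group of tables on $F(v)$ whose margin on $F(v)\cap S$ is zero. We prove in reverse topological order that $R_v=1$ on $\Xi_v$.

For $\eta\in\Xi_v$ we have $\bar\eta_S=0$, and hence $\bar\eta_{F(u)}\in\Xi_u$ for all $u$. The induction hypothesis and (4) give
$$R_v(\eta)=f_v(\eta_{\mathrm{Pa}(v)}),\qquad\eta\in\Xi_v. \tag{5}$$

*Covered nodes.* Here $\Xi_v=\{0\}$, and there is nothing to prove.

*Nodes outside $S$.* Every table with zero parent margin lies in $\Xi_v$, and (5) gives $R_v=1$ on these tables. By Lemma 1, the function $\Theta_v(y\mid\cdot)/\Theta_v(y_0\mid\cdot)$, for a fixed $y_0$, has the same law in both models. Normalizing over $y$ recovers $\Theta_v$. Its law is therefore identified, and $R_v\equiv1$.

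*Anchored nodes.* Fix $w$. A monomial $m(O)$ equals $\Theta_v^\zeta$ for a table $\zeta$ whose $(y,w)$-margin and parent margin both vanish. By (5) and Lemma 1, $O$ has the same law in both models.

Let $\alpha$ be a table on the parents with zero $w$-margin, and put $\eta=\delta_{y_0}\otimes\alpha\in\Xi_v$. Define
$$\Gamma(z)=\frac{c(y_0\mid z_0)}{c(y_0\mid z)},\qquad\varphi(z)=f_v(\alpha+\delta_{z_0,w}-\delta_{z,w}).$$
Applying (5) to $\eta+\delta_{y_0,z_0,w}-\delta_{y_0,z,w}+\zeta$ gives
$$\mathbb E'[\Theta_v^\eta\,\Gamma(z)\,m(O)]=\varphi(z)\,\mathbb E[\Theta_v^\eta\,\Gamma(z)\,m(O)]. \tag{6}$$
Using regular conditional distributions, define
$$s_o(y)=\mathbb E[\Theta_v^\eta\,c(y\mid z_0)\mid O=o],$$
and define $s'_o$ in the same way with $\mathbb E'$. These functions are continuous, and they are bounded above and away from zero uniformly in almost every $o$.

By (1), (6) and Lemma 1, for each $z$ and almost every $o$,
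$$(os'_o)(z)=\varphi(z)\,(os_o)(z).$$
A countable dense set of $z$ and continuity make this hold for all $z$ simultaneously. Thus $\varphi$ is imitable, and so it is constant. That is,
$$f_v(\alpha+\delta_{z_0,w}-\delta_{z,w})=f_v(\alpha).$$
As $z$ and $w$ vary, these increments generate the group of parent tables with zero $w$-margin. Hence $f_v=1$ on that group, and (5) gives $R_v=1$ on $\Xi_v$. This completes the induction.

Finally, for an anchored node, each monomial in $r(\Theta_v)$ corresponds to a table in $\Xi_v$. Lemma 1 identifies the law of $r(\Theta_v)$. If $v$ is complete, Lemma 2 identifies the law of $\Theta_v$. ∎

### B.3 Proof of Theorem 2

For every finite signed measure $\xi$ of total mass zero, independence now gives
$$R_C(\xi_S)\prod_uR_u(\xi_{F(u)})=1.$$
We proceed in reverse topological order over the nodes $v$ that are not covered. Take $\xi=\bar\eta$, where $\eta$ is a measure on $F(v)$ of mass zero. Later nodes that are not covered contribute $1$, by induction. The factors of $C$ and of later covered nodes depend only on $\eta_{F(v)\cap S}$. Let $g$ be the reciprocal of their product. Then $g(0)=1$ and
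$$R_v(\eta)=f_v(\eta_{\mathrm{Pa}(v)})\,g(\eta_{F(v)\cap S}). \tag{7}$$
If $v\notin S$, tables with zero parent margin identify its law as in B.2. Assume from now on that $v$ is anchored.

*Step 1: normalization.* Fix $w$ and a measure $\eta$ of mass $-1$. Put
$$h(y)=g(\eta_{F(v)\cap S}+\delta_{y,w}),\qquad H_z=\int h(y)\,c(y\mid z)\,dy.$$
By Assumption 3, moving one unit point mass changes each transform by a bounded factor. So $\max h/\min h$ has a bound that does not depend on $\eta$.

Since the competitor's kernels integrate to one, $\mathbb E'[\Theta_v^\eta]=\int\mathbb E'[\Theta_v^{\eta+\delta_{y,z,w}}]\,dy$. Equation (7) turns this into
$$\mathbb E'[\Theta_v^\eta]=f_v(\eta_{\mathrm{Pa}(v)}+\delta_{z,w})\,\mathbb E[\Theta_v^\eta H_z]. \tag{8}$$
It follows that
$$\kappa_z(\eta):=\mathbb E[\Theta_v^\eta H_z]\big/\mathbb E[\Theta_v^\eta H_{z_0}]$$
depends only on the parent margin of $\eta$. The function $h$ depends only on its $(y,w)$-margin.

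It suffices to prove that $h$ is constant for every $\eta$ and $w$. Indeed, (7) and (8) then give $R_v(\eta+\delta_x)=R_v(\eta)$ for every point $x$. So $R_v$ is constant on tables of mass zero, and there it equals $R_v(0)=1$. Lemma 1 identifies the law of $\Theta_v/\Theta_v(x^*)$, and normalization recovers the law of $\Theta_v$.

*Step 2: condition (b).* Take $z$ as in the condition. Multiplying $\Theta_v^\eta$ by a monomial in $O(z,\cdot)$ changes neither margin, so it changes neither $h$ nor $\kappa_z$. By Lemma 1,
$$\mathbb E\big[\Theta_v^\eta(H_z-\kappa_zH_{z_0})\mid O(z,\cdot)\big]=0. \tag{9}$$
We have $c(y\mid z)\propto O(z,y)c(y\mid z_0)$. Hence $H_z-H_{z_0}$ has the sign of
$$\iint\big(h(y)-h(y')\big)\big(O(z,y)-O(z,y')\big)\,c(y\mid z_0)\,c(y'\mid z_0)\,dy\,dy'.$$
Suppose that $h$ is not constant. At $O(z,\cdot)=(h/h(y_0))^\tau$ with $\tau>0$, the integrand is nonnegative. Since $c\ge\epsilon$, the integral has a positive lower bound that does not depend on $c(\cdot\mid z_0)$. It therefore stays positive when $O(z,\cdot)$ lies in a small neighborhood of this function.

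For small $\tau$, that neighborhood has positive probability, so (9) forces $\kappa_z>1$. The same argument with $\tau<0$ forces $\kappa_z<1$. Hence $h$ is constant.

*Step 3: condition (a).* Fix $z\neq z_0$. We first show that $\kappa_z(\eta)=\kappa_z(\tilde\eta)$ whenever $\eta$ and $\tilde\eta$ have the same $(y,w)$-margin.

Let $\ell\in L^2\times L^2$ be the pair $\log c(\cdot\mid z)$, $\log c(\cdot\mid z_0)$, each centered to have integral zero. Let $\rho=\operatorname{ess\,sup}\|\ell\|$. Given $\gamma>0$, choose $\ell^*$ in the support of $\ell$ with $\|\ell^*\|^2>\rho^2-\gamma$. The event
$$\mathcal B=\{\langle\ell^*,\ell\rangle>\rho^2-\gamma\}$$
has positive probability, and on it $\|\ell-\ell^*\|^2\le2\gamma$ almost surely.

We can write $\exp(n\langle\ell^*,\ell\rangle)=\Theta_v^{\zeta_n}$, where $\zeta_n$ has zero parent margin because both components of $\ell^*$ are centered. Adding $\zeta_n$ changes neither $\kappa_z(\eta)$ nor $\kappa_z(\tilde\eta)$. The measures $\eta+\zeta_n$ and $\tilde\eta+\zeta_n$ share the same function $h=h_n$. The two values of $\kappa_z$ are thus averages of the same variable $H_z/H_{z_0}$, formed with $h_n$, with weights proportional to
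$$\Theta_v^{\zeta_n}\Theta_v^\eta H_{z_0}\quad\text{and}\quad\Theta_v^{\zeta_n}\Theta_v^{\tilde\eta}H_{z_0}.$$
The factors after $\Theta_v^{\zeta_n}$ have a ratio of supremum to infimum that is bounded uniformly in $n$. Both weighted laws therefore give $\mathcal B$ probability tending to one.

The variable $H_z/H_{z_0}$ is bounded and Lipschitz in $\ell$, uniformly in $n$, because the log densities and $\max h_n/\min h_n$ are bounded. Letting $n\to\infty$ bounds $|\kappa_z(\eta)-\kappa_z(\tilde\eta)|$ by a constant times $\sqrt\gamma$. Letting $\gamma\to0$ proves the claim.

Multiplying $\Theta_v^\eta$ by a monomial in $r(\Theta_v)$ preserves the $(y,w)$-margin. By the claim, it preserves both $h$ and $\kappa_z$. Lemma 1 gives
$$\mathbb E\big[\Theta_v^\eta(H_z-\kappa_zH_{z_0})\mid r(\Theta_v)\big]=0.$$
By Lemma 2, $H_z/H_{z_0}=\kappa_z$ almost surely. This holds for every $z$, so condition (a) makes $h$ constant. ∎

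### B.4 Proof of Theorem 3

*Sufficiency.* By the truncated factorization, the interventional distribution is a function of the independent kernels $\Theta_v$, $v\in\mathrm{An}$. In a regular model, every anchored node satisfies Proposition 1(a) and Theorem 2(b). If $|\mathcal X_{Z(v)}|\ge|\mathcal X_v|$, its slices almost surely have full column rank, so it is complete. Theorems 1 and 2 give the two claims.

*Necessity.* Let $v\in\mathrm{An}\cap S$ violate the criterion. Take a directed path $v=v_0\to\dots\to v_m=Y$ that avoids $T$. Choose functions $\phi_i$ on $\mathcal X_{v_i}$ with integral zero and supremum norm one. We will specify $\phi_0$ where necessary.

Any kernel within distance $1/4$ of the uniform kernel is the mean of a regular law, namely the uniform law on the kernels within distance $1/2$ of it. We use such laws throughout. Give $v_i$, $i\ge1$, the mean $1+\phi_i\phi_{i-1}/4$, and give nodes off the path the mean $1$.

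The truncated factorization is multilinear in independent kernels, so its expectation is obtained by substituting their means. It follows that the mean of $\phi_m(Y)$ under $do(T=t)$ is a fixed positive multiple of $\mathbb E[\Lambda(\Theta_v)]$, where
$$\Lambda(\theta)=\sum_{z,w}\nu(z,w)\int\phi_0(y)\,\theta(y\mid z,w)\,dy.$$
Here $\nu$ is uniform on the parent values compatible with $T=t$. It remains to change $\mathbb E[\Lambda(\Theta_v)]$ without changing the law of $Q_E$.

Under independent selection, $v$ is covered. Take independent kernels $\Theta^1,\Theta^2$ with means $1$ and $1+\phi_0/4$. The choices
$$(\Theta_v,\Theta_C)=(\Theta^1,\Theta^2/2)\quad\text{and}\quad(\Theta_v,\Theta_C)=(\Theta^2,\Theta^1/2)$$
give the same $Q_E$ and different means of $\Lambda$.

Under arbitrary selection, slices have fewer rows than columns. Let $\Theta$ be uniform on the ball of radius $1/2$ around the uniform kernel. Fix $w$ of positive $\nu$-probability and an interior point $\theta^*$ whose slice at $w$ has full row rank. Near $\theta^*$ we can choose a nonzero vector $n_\theta$, smoothly in $\theta$, such that
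$$\int n_\theta(y)\,\theta(y\mid z,w)\,dy=0\quad\text{for all }z.$$
This vector is not constant. Let $\phi_0$ be the positive multiple of $n_{\theta^*}-\int n_{\theta^*}$ with norm one. Then $\int\phi_0n_\theta\,\theta(y\mid z,w)\,dy>0$ for all $z$ at $\theta^*$, and hence on a small ball around it.

Let $\chi\ge0$ be a nonzero smooth function supported in that ball. Define $s_\theta=1+\tau\chi(\theta)n_\theta(y)$ on the slice $w$, and $s_\theta=1$ on the other slices. For small $\tau>0$, the map $\theta\mapsto s_\theta\theta$ is a diffeomorphism of the set of kernels that is the identity outside the small ball. So $s_\Theta\Theta$ has a regular law. The choices
$$(\Theta_v,\Theta_C)=(\Theta,s_\Theta/2)\quad\text{and}\quad(\Theta_v,\Theta_C)=(s_\Theta\Theta,1/2)$$
give the same $Q_E$, and the second has a strictly larger mean of $\Lambda$. ∎

### B.5 Proof of Theorem 4

Write $G(q)$ and $J(q)$ for the matrices computed from the true $q$. By (3),
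$$\mathbb E[G(q)]\,b=0,\qquad\mathbb E[J(q)]\,b=\mathbb E[p].$$
The null space of $\mathbb E[G(q)]$ decreases with $d$, so it eventually stabilizes. Let $b'$ lie in the limiting space. Put $\varphi=b'/b$ and $s=\mathbb E[p\mid O]$. By Lemma 1 and (3), the entrywise product $\varphi\cdot Os$ lies in the column space of $O$ almost surely.

Set $s'=s+\tau O^+(\varphi\cdot Os)$. Since $O^+$ is bounded, $s'$ is bounded above and away from zero for small $\tau>0$. Also $Os'/Os=1+\tau\varphi$, so heterogeneity makes $\varphi$ constant. The null space is therefore spanned by $b$.

As $b(z_0)=1$, the other columns of $\mathbb E[G(q)]$ are linearly independent. Hence $\hat p$ is a smooth function of $(\bar G,\bar J)$ near their population values, where it equals $\mathbb E[p]$.

The truncated maps $G$ and $J$ are bounded, and they have bounded first and second derivatives on a fixed neighborhood of the support of $q$. Given $q$, the empirical frequencies $\hat q$ are unbiased, have variance of order $1/N$, and leave this neighborhood with exponentially small probability. By Taylor's theorem, $(G,J)(\hat q)-(G,J)(q)$ has mean and second moment of order $1/N$. Its average over the studies is thus $O_P(N^{-1}+(KN)^{-1/2})$. The central limit theorem for the bounded variables $(G,J)(q)$ and the delta method give both claims. ∎

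## C Further Analysis on the Influence of the Assumptions

### C.1 Proof of Proposition 1

Let $\varphi$ be imitable.

(a) For any $\gamma>0$, the bounds $e^{-\gamma}\le O\le e^\gamma$ hold with positive probability. On that event, $Os'/Os$ is within a factor $e^{2\gamma}$ of $\int s'/\int s$. So $\max\varphi/\min\varphi\le e^{4\gamma}$ for every $\gamma$, and $\varphi$ is constant.

(b) Let $n=|\mathcal X_{Z(v)}|$ and $m=|\mathcal X_v|$, and suppose that $\varphi$ is not constant. Let $\mathcal E$ be the semialgebraic set of positive $n\times m$ matrices $M$ with $\varphi=Ms'/Ms$ for some positive $s,s'$.

Such $s,s'$ are not proportional. Given them, row $z$ of $M$ lies in the hyperplane orthogonal to $\varphi(z)s-s'\ne0$. Up to a common scale, $(s,s')$ has $2m-1$ parameters. Hence
$$\dim\mathcal E\le2m-1+n(m-1)<nm.$$
The set $\mathcal E$ is invariant under positive row and column scalings. So $O\in\mathcal E$ if and only if $c\in\mathcal E$, and by Fubini's theorem $\mathcal E$ meets the kernels in a null set. This contradicts the existence of a density.

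(c) For a binary node, $(Os'/Os)(z)$ is a Möbius transform of the odds ratio at $z$. If $\varphi$ is not constant, this transform is invertible and preserves cross-ratios. The cross-ratio of the four odds ratios then equals that of $\varphi$ almost surely, a contradiction. ∎

### C.2 Proof of Proposition 2

Let $\varphi$ be imitable and nonconstant. The admissible pairs $(s,s')$ lie in a compact cube, and their relation to $O$ is closed. We can therefore choose them measurably in $O$. Put
$$c^1(y\mid z)=\frac{O(z,y)s(y)}{(Os)(z)},\qquad c^2(y\mid z)=\frac{O(z,y)s'(y)}{(Os')(z)}.$$
Both kernels have odds ratio $O$. Let $a$ be an independent exposure density satisfying Assumption 3.

The first model uses $a$, $c^1$ and selection probability $1/(Ls)$. The second uses $a\varphi/\int a\varphi$, $c^2$ and $1/(Ls')$. Both satisfy Assumptions 1–3, and both give
$$Q_E(z,y)\propto a(z)\,O(z,y)/(Os)(z).$$
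The expectations of $\log\{c(y\mid z)/c(y\mid z_0)\}$ in the two models differ by $\log\{\varphi(z)/\varphi(z_0)\}$, which is nonzero for some $z$. ∎

### C.3 Two examples

**Three exposure levels.** Let $Y$ be binary. Fix three distinct odds ratios $o^*_z$ and set $\varphi(z)=(1+2o^*_z)/(2+o^*_z)$. For $o$ near $o^*$, the Möbius map sending each $o_z$ to $\varphi(z)$ has coefficients near $(1,2,2,1)$, so they are positive. Thus $\varphi$ is imitable for every law whose odds ratios are concentrated near $o^*$, including laws with a density.

**A fixed slope.** Let the odds of $Y=1$ be $x$ at $z_0$ and $\lambda x$ at $z$, where $\lambda\neq1$ is fixed and $x$ is random. The node is complete. For $h=(h_0,h_1)$, the ratio in Theorem 2(a) is
$$\frac{(h_0+h_1\lambda x)(1+x)}{(1+\lambda x)(h_0+h_1x)}.$$
If $h_0\neq h_1$, the zero at $x=-1$ does not cancel. The function is then nonconstant and takes each value at most twice. Three support points for $x$ therefore give condition (a).
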